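\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\eps}{\varepsilon}
\newcommand{\K}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\setlist[enumerate]{label=(\arabic*)}
\allowdisplaybreaks

\title{Uniform null controllability of transport-diffusion equations\\ with Neumann conditions and Lipschitz velocity:\\ the role of reflected characteristics}
\author{Claude}
\date{Autonomous unpublished manuscript}

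\begin{document}
\maketitle
\renewcommand{\abstractname}{Summary}

\begin{abstract}
We study, as $\eps\to0$, the cost of null controllability of $\partial_ty-\eps\Delta y+\B(x,t)\cdot\nabla y=u\one_\omega$ with Neumann conditions in a bounded $\mathcal C^2$ domain. Et-Tahri, B\'arcena-Petisco, Boutaayamou and Maniar bounded the $L^2$ cost in large time for gradient fields that point strictly outwards and satisfy a flushing condition. We allow any Lipschitz velocity and impose the flushing condition on the characteristics reflected at the boundary. In large time, the $L^\infty$ cost is then bounded and the $L^2$ cost is at most polynomial in $1/\eps$. The $L^2$ cost is bounded if, in addition, the characteristics eventually keep away from the inflow boundary, in particular if $\B\cdot\n\ge0$. These conditions are also necessary, provided that the bound is required to be uniform in the initial time and to survive a slight shrinking of $\omega$, and, for the inflow condition, that $\omega$ does not meet the boundary. The main tool is a Carleman estimate giving a cost $\exp(C/\eps)$ for every Lipschitz velocity.
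\end{abstract}

\section{Introduction and main results}

In many models a quantity is carried by a flow much faster than it diffuses. It is then natural to ask whether it can be controlled at a cost independent of the diffusivity.

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded connected open set of class $\mathcal C^2$, with boundary $\Gamma$ and outward unit normal $\n$. The control region $\omega$ is a nonempty relatively open subset of $\Ob$, so it may contain boundary points. For a set $A$ we write $A_T=A\times(0,T)$. We consider, for $\eps\in(0,1]$,
\begin{equation}\label{state}
\left\{\begin{aligned}
\LL y:=\partial_ty-\eps\Delta y+\B(x,t)\cdot\nabla y&=u\one_\omega&&\text{in }\Omega_T,\\
\partial_\n y&=0&&\text{on }\Gamma_T,\\
y(\cdot,0)&=y_0&&\text{in }\Omega.
\end{aligned}\right.
\end{equation}
Our standing assumption is that $\B$ is Lipschitz in $(x,t)$ on $\Ob\times[0,T]$. We let $L>0$ bound both $|\B|$ and its Lipschitz constant.

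\begin{definition}
For $p\in\{2,\infty\}$, the cost $\K_p=\K_p(\eps,T,\omega)$ is the least constant such that every $y_0\in L^p(\Omega)$ is driven to $y(\cdot,T)=0$ by a control with $\|u\|_{L^p(\omega_T)}\le\K_p\|y_0\|_{L^p(\Omega)}$.
\end{definition}

The adjoint system is
\begin{equation}\label{adj}
\left\{\begin{aligned}
\partial_t\varphi+\eps\Delta\varphi+\nabla\cdot(\varphi\B)&=0&&\text{in }\Omega_T,\\
(\eps\nabla\varphi+\varphi\B)\cdot\n&=0&&\text{on }\Gamma_T,
\end{aligned}\right.
\end{equation}
with final datum in $L^2(\Omega)$. Write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$. The usual duality argument gives
\begin{equation}\label{dual}
\K_2=\sup_{\varphi\neq0}\frac{\|\varphi(0)\|_2}{\|\varphi\|_{L^2(\omega_T)}},\qquad
\K_\infty=\sup_{\varphi\neq0}\frac{\|\varphi(0)\|_1}{\|\varphi\|_{L^1(\omega_T)}}.
\end{equation}

A backward trajectory of $\B$ may leave $\Ob$ through the inflow boundary
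\[
\Gamma_-(t)=\{x\in\Gamma:\B(x,t)\cdot\n(x)<0\},
\]
whereas the mass of $\varphi$ cannot. We therefore use trajectories that slide along the boundary.

\begin{definition}
The (reflected) characteristic through $(x,s)\in\Ob\times[0,T]$ is the Lipschitz curve $X=X(\cdot;s,x):[0,s]\to\Ob$ such that
\begin{equation}\label{char}
\dot X(t)=\B(X(t),t)+\ell(t)\,\n(X(t))\quad\text{a.e.},\qquad X(s)=x,
\end{equation}
for some $\ell\ge0$ that vanishes when $X(t)\in\Omega$.
\end{definition}

It exists and is unique by Lemma \ref{flow}. If $\B\cdot\n\ge0$, it is the ordinary trajectory. For $r>0$ put $\omega^r=\{x\in\Ob:\dist(x,\Ob\setminus\omega)\ge r\}$, with $\dist(x,\varnothing)=\infty$.

\begin{definition}
The \emph{reflected flushing condition} holds with constants $T_0,r_0>0$ if
\begin{equation}\tag{RF}\label{RF}
\forall x\in\Ob,\ \forall s\in[T_0,T],\ \exists t\in[s-T_0,s]:\quad X(t;s,x)\in\omega^{r_0}.
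\end{equation}
The \emph{inflow condition} holds with constants $T_1\ge0$, $r_1>0$ if
\begin{equation}\tag{IC}\label{IC}
\dist\big(X(t;s,x),\Gamma_-(t)\big)\ge r_1\quad\text{for all }x\in\Ob\text{ and }t,s\in[0,T]\text{ with }s-t\ge T_1.
\end{equation}
\end{definition}

We also need the least time that a characteristic of duration $S$ spends in a set $A$:
\[
\tau(A,S)=\inf_{x\in\Ob}\big|\{t\in[0,S]:X(t;S,x)\in A\}\big|.
\]
Our first result is the following.

\begin{theorem}\label{m1}
Assume \eqref{RF}. There are $T_*$ and $C$, depending only on $\Omega,\omega,L,T_0,r_0$, such that the following holds.
\begin{enumerate}
\item If $T\ge T_*$, then $\K_\infty\le C$ and $\K_2\le C\eps^{-d/2}$ for all $\eps\in(0,1]$.
\item If $T\ge T_*$ and $\B\cdot\n\ge0$ on $\Gamma_T$, then $\K_2\le C$ for all $\eps\in(0,1]$. More generally, if \eqref{IC} holds and $T\ge T_*+T_1$, then $\K_2\le C'$ for all $\eps\in(0,1]$, where $C'$ depends also on $T_1,r_1$.
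\item If $T>T_*$, then, with $1/0=\infty$,
\[
\frac1{\tau(\overline\omega,T)}\le\liminf_{\eps\to0}\K_\infty\le\limsup_{\eps\to0}\K_\infty\le\frac1{\tau(\omega,T-T_*)}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The first main theorem of \cite{source} gives $\K_2\le C$ in large time when $\B=\nabla f$ with $f\in W^{2,\infty}$, $\partial_\n f\ge c>0$, and the backward flow carries every ball of a fixed radius $r$ centred in $\Ob$ into $\omega$ within time $T_0$. The last hypothesis implies \eqref{RF} with $r_0=re^{-LT_0}$, where $L$ is taken on $\mathbb R^d$. That theorem is thus a special case of Theorem \ref{m1}(2). The case of non-gradient fields is left open in \cite{source}, and the question for Neumann conditions goes back to \cite[Remark 3]{GL}.
\end{remark}

\begin{example}\label{spiral}
Let $\Omega\subset\mathbb R^2$ be convex, $0\in\omega\cap\Omega$, and $\B=x+\alpha x^\perp$, where $x^\perp=(-x_2,x_1)$. Since $x\cdot\n\ge0$ on $\Gamma$, \eqref{char} gives $|X(t;s,x)|\le e^{t-s}|x|$. So \eqref{RF} and \eqref{IC} hold, and $\K_2$ is bounded in large time. The field is not a gradient if $\alpha\ne0$. If $\Omega$ is a non-circular ellipse and $|\alpha|$ is large, $\B\cdot\n$ changes sign.
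\end{example}

The second result describes two obstructions, both present for every control time.

\begin{theorem}\label{m2}
Let $T>0$, $x_0\in\Ob$ and $X(t)=X(t;T,x_0)$.
\begin{enumerate}
\item If $X(t)\notin\overline\omega$ for all $t\in[0,T]$, then $\min(\K_2,\K_\infty)\ge e^{c/\eps}$ for some $c>0$ and all small $\eps$.
\item Suppose that $\overline\omega\subset\Omega$, $X(0)\in\Gamma$, and $X(t)\in\Omega$ on some interval $(0,t_1]$. Then $\K_2\to\infty$ as $\eps\to0$. If moreover $\dist(X(t),\Gamma)\ge ct^k$ on $[0,t_1]$ with $c>0$, $k\ge1$, then $\K_2\ge c'\eps^{-1/(8k)}$ for some $c'>0$ and all small $\eps$.
\end{enumerate}
\end{theorem}

The second main theorem of \cite{source} is the analogue of (1) in Lipschitz domains. It concerns trajectories that stay in $\Omega$ and is proved for small $T$.

\begin{example}
If $\B\cdot\n=0$, then $\Gamma$ is invariant. When $\overline\omega\subset\Omega$, both costs are therefore exponentially large for every $T$. For Neumann conditions and such $\omega$, this answers the question on tangent fields raised in the introduction of \cite{source}.
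\end{example}

\begin{example}
Flushing alone does not bound $\K_2$. Let $\Omega=\{x_1^2/4+x_2^2<1\}$, $\B=x^\perp$, and let $\omega\Subset\Omega$ contain $[0,1]\times\{0\}$. On $\Gamma$ we have $x\cdot\n\ge1$ and $|x|\le2$, so nonzero characteristics have angular speed at least $1/4$. Each one reaches the $x_2$-axis within time $4\pi$ and then follows a circle of radius at most $1$. Hence \eqref{RF} holds. On the other hand, the characteristic $(-\sin t,\cos t)$ satisfies Theorem \ref{m2}(2) with $k=2$. For large $T$ and small $\eps$ we get
\[
\K_\infty\le C,\qquad c\,\eps^{-1/16}\le\K_2\le C\eps^{-1}.
\]
\end{example}

Together, the two theorems give a characterization. Let $\B$ be bounded and Lipschitz on $\Ob\times[0,\infty)$. We call $\omega$ \emph{$p$-admissible} if there are $T>0$ and a nonempty relatively open $\omega'$ with $\overline{\omega'}\subset\omega$ such that the costs $\K_p(\eps,T,\omega')$ of the fields $\B(\cdot,t_0+\cdot)$ are bounded uniformly in $\eps\in(0,1]$ and $t_0\ge0$.

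\begin{theorem}\label{m3}
Read \eqref{RF} and \eqref{IC} on the time interval $[0,\infty)$.
\begin{enumerate}
\item $\omega$ is $\infty$-admissible if and only if \eqref{RF} holds for some $T_0,r_0$. If $\B\cdot\n\ge0$, the same condition characterizes $2$-admissibility.
\item If $\omega\subset\Omega$, then $\omega$ is $2$-admissible if and only if \eqref{RF} and \eqref{IC} hold for some constants. In that case \eqref{IC} holds, with other constants, even with $\Gamma$ in place of $\Gamma_-(t)$.
\end{enumerate}
\end{theorem}

\begin{remark}
The passage to $\omega'$ cannot be dropped. In Example \ref{spiral}, deleting the origin from $\omega$ destroys \eqref{RF} and does not change the costs. For autonomous fields, Proposition \ref{auto} puts both conditions in a simpler form.
\end{remark}

The vanishing viscosity control problem was introduced by Coron and Guerrero \cite{CG} in dimension one, where Koike and Laheurte \cite{KL} recently found the minimal times for constant velocity. Guerrero and Lebeau \cite{GL} treated Lipschitz fields in any dimension under Dirichlet conditions. Laurent and L\'eautaud \cite{LL} showed that the time of uniform controllability can be arbitrarily larger than the flushing time. They also proved uniform $L^1$ observability for positive solutions and gradient fields on closed manifolds. For Neumann and Robin conditions, the results we know concern a constant velocity \cite{BP}, autonomous gradient fields \cite{EBBM}, and time-dependent gradient fields \cite{source}. For general fields, rescaling the estimate of \cite{FGGP} only gives a cost $\exp(C/\eps^2)$.

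As in \cite{CG,GL,source}, we combine an exponential dissipation estimate with an observability constant $\exp(C/\eps)$. The latter is the step identified as missing in \cite{source}. To prove it, we split $\B$ into a gradient and a tangent field. The gradient is removed by the conjugation used in \cite{LL,EBBM,source}, and the tangent field is kept in the principal part, in the spirit of \cite{GL}. For Neumann conditions it is classical to add two Carleman estimates with exponents $\eta$ and $-\eta$ \cite{FI,FGGP}. Here this would leave a boundary term with the sign of $\B\cdot\n$, too large to absorb. We use instead the exponents $2\eta$ and $-\eta$ and add the estimates with coefficients $1$ and $2$. The tangential gradients still cancel, and a dominant positive boundary term remains.

For the dissipation estimate we build supersolutions from a function introduced by Lions and Sznitman \cite{LS} for reflected diffusions. The concentration of such diffusions near reflected trajectories, when the noise is small, is classical \cite{AO}. We prove the version that we need.

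Section \ref{sec2} deals with characteristics and Section \ref{sec3} with the adjoint system. Section \ref{sec4} contains the Agmon, dissipation and observability inequalities, and Section \ref{sec5} lists what remains open. The theorems are proved in Appendices A and B, and the Carleman estimate in Appendix C. Constants $c,C>0$ never depend on $\eps$ or on the solution. Outside Appendix B they depend on $\B$ only through $L$.

\section{Preliminary results on reflected characteristics}\label{sec2}

Fix balls $\OO_1\Subset\OO_2\Subset\omega\cap\Omega$. By \cite[Lemma 1.1]{FI} there is $\eta\in\mathcal C^2(\Ob)$ with
\[
0<\eta\le1\ \text{in }\Omega,\qquad\eta=0\ \text{on }\Gamma,\qquad\nabla\eta\ne0\ \text{on }\Ob\setminus\OO_1.
\]
Thus $\nabla\eta=-|\nabla\eta|\n$ on $\Gamma$, and $\eta$ is comparable to $\dist(\cdot,\Gamma)$. Following \cite{LS}, set
\[
\Psi(x,z)=e^{-K(\eta(x)+\eta(z))}|x-z|^2,\qquad x,z\in\Ob,
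\]
so that $e^{-2K}|x-z|^2\le\Psi\le|x-z|^2$.

\begin{lemma}\label{Psi}
There are $K,\Lambda>0$ such that $\nabla_x\Psi\cdot\n(x)\ge0$ for $x\in\Gamma$, $\nabla_z\Psi\cdot\n(z)\ge0$ for $z\in\Gamma$, and
\[
|\nabla_x\Psi\cdot\B(x,t)+\nabla_z\Psi\cdot\B(z,t)|+|\nabla_x\Psi|^2\le\Lambda\Psi,\qquad|\Delta_x\Psi|\le\Lambda-1.
\]
\end{lemma}

\begin{proof}
For $x\in\Gamma$, $\nabla_x\Psi\cdot\n(x)$ has the sign of $K|\nabla\eta(x)||x-z|^2+2(x-z)\cdot\n(x)$. The uniform exterior ball condition gives $(x-z)\cdot\n(x)\ge-C|x-z|^2$, so this is nonnegative for large $K$. The same holds in $z$ by symmetry. The other bounds follow by differentiation, since $|(x-z)\cdot(\B(x,t)-\B(z,t))|\le L|x-z|^2$.
\end{proof}

\begin{lemma}\label{flow}
Problem \eqref{char} has a unique solution. It satisfies $|\dot X|\le L$ and
\begin{equation}\label{lip}
|X(t;s,x)-X(t;s,z)|\le e^{K+\Lambda(s-t)/2}|x-z|.
\end{equation}
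If fields $\B_j$ with the same bound $L$ converge uniformly to $\B$, every uniform limit of their characteristics is a characteristic of $\B$.
\end{lemma}

\begin{proof}
Extend $\B$ to a field on $\mathbb R^d$ with the same bounds, and extend $\n$ continuously. Let $\pi$ be the projection on $\Ob$, which is Lipschitz near $\Ob$. For large $j$, solve backwards
\[
\dot X_j=\B(X_j,t)+j(X_j-\pi X_j),\qquad X_j(s)=x.
\]
The distance $d_j=\dist(X_j,\Ob)$ satisfies $-\dot d_j\le L-jd_j$. Hence $\ell_j:=jd_j\le L$, and the penalty term equals $\ell_j\n(\pi X_j)$. Along a subsequence, $X_j\to X$ uniformly and $\ell_j\to\ell$ weakly-$*$ in $L^\infty$. The limit lies in $\Ob$, and $\ell=0$ a.e.\ on the open set $\{t:X(t)\in\Omega\}$. This proves existence.

For any solution, $\eta(X)$ is minimal when $X\in\Gamma$, so $\dot X\cdot\n=0$ at almost every such time. At these times $\ell=-\B\cdot\n$ and $\dot X$ is the tangential part of $\B$. Thus $\ell\le L$ and $|\dot X|\le L$, and the same passage to the limit proves the last assertion. Finally, for two solutions $X,Y$, Lemma \ref{Psi} gives $\frac d{dt}\Psi(X,Y)\ge-\Lambda\Psi(X,Y)$. This yields \eqref{lip} and uniqueness.
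\end{proof}

By the speed bound, \eqref{RF} implies that in every time interval of length $T_0$, every characteristic spends at least
\begin{equation}\label{tau0}
\tau_0=\min\big(T_0,\,r_0/(2L)\big)
\end{equation}
units of time in $\omega^{r_0/2}$.

\begin{proposition}\label{auto}
Let $\B=\B(x)$, $\Phi_t(x)=X(0;t,x)$ and $\mathcal A=\bigcap_{t\ge0}\Phi_t(\Ob)$. Then \eqref{RF} holds on $[0,\infty)$ for some constants if and only if every orbit $\{\Phi_t(x):t\ge0\}$ meets $\omega$. Condition \eqref{IC} with $\Gamma$ in place of $\Gamma_-(t)$ holds for some constants if and only if $\mathcal A\cap\Gamma=\varnothing$.
\end{proposition}

\begin{proof}
By Lemma \ref{flow}, $\Phi$ is a continuous semiflow. If all orbits meet $\omega$, the increasing open sets
\[
\{x:\dist(\Phi_t(x),\Ob\setminus\omega)>1/j\text{ for some }t\le j\}
\]
cover $\Ob$, so one of them equals $\Ob$. If $\mathcal A\cap\Gamma=\varnothing$, one of the decreasing compact sets $\Phi_t(\Ob)$ misses $\Gamma$. The converses are immediate.
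\end{proof}

\section{Wellposedness and estimates for the adjoint system}\label{sec3}

\subsection{Weak solutions}

By Lions' theorem, each datum $\varphi(s)\in L^2(\Omega)$ determines a unique weak solution on $[0,s]$; see \cite[Section 3.2]{source}. It lies in $L^2(0,s;H^1(\Omega))\cap H^1(0,s;H^1(\Omega)')$ and satisfies
\[
\langle\partial_t\varphi,v\rangle=\int_\Omega(\eps\nabla\varphi+\varphi\B)\cdot\nabla v,\qquad v\in H^1(\Omega).
\]
In particular $\int_\Omega\varphi(t)$ is constant, and
\begin{equation}\label{energy}
\frac d{dt}\|\varphi\|_2^2\ge\eps\|\varphi\|_{H^1(\Omega)}^2-\frac C\eps\|\varphi\|_2^2.
\end{equation}

A \emph{weight} is a Lipschitz function $w\ge0$ on $\Ob\times[t_1,t_2]$, of class $\mathcal C^2$ in $x$ with bounded second derivatives, such that $\partial_\n w\ge0$ on $\Gamma$.

\begin{lemma}\label{weights}
For every weight $w$ and every solution $\varphi$ on $[t_1,t_2]$,
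\begin{align}
\int_\Omega w|\varphi|(t_1)&\le\int_\Omega w|\varphi|(t_2)-\int_{t_1}^{t_2}\!\!\int_\Omega(\LL w)|\varphi|,\label{w1}\\
\int_\Omega w\varphi^2(t_1)+2\eps\int_{t_1}^{t_2}\!\!\int_\Omega w|\nabla\varphi|^2
&\le\int_\Omega w\varphi^2(t_2)-\int_{t_1}^{t_2}\!\!\int_\Omega(\LL w-w\nabla\cdot\B)\varphi^2\notag\\
&\quad+L\int_{t_1}^{t_2}\!\!\int_{\Gamma_-(t)}w\varphi^2.\label{w2}
\end{align}
\end{lemma}

\begin{proof}
If $F\in\mathcal C^2(\mathbb R)$ has bounded second derivative, then
\[
\frac d{dt}\int_\Omega wF(\varphi)=\int_\Omega F(\varphi)\partial_tw+\int_\Omega(\eps\nabla\varphi+\varphi\B)\cdot\big(F'(\varphi)\nabla w+wF''(\varphi)\nabla\varphi\big).
\]
Take $F(z)=\sqrt{z^2+\delta^2}$ and drop the term $\eps wF''|\nabla\varphi|^2\ge0$. As $\delta\to0$, $zF''(z)\to0$ pointwise and boundedly. After an integration by parts we obtain, in the sense of distributions,
\[
\frac d{dt}\int_\Omega w|\varphi|\ge\int_\Omega(\LL w)|\varphi|+\eps\int_\Gamma|\varphi|\,\partial_\n w.
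\]
This gives \eqref{w1}. For $F(z)=z^2$, integration by parts gives
\[
\frac d{dt}\int_\Omega w\varphi^2=2\eps\int_\Omega w|\nabla\varphi|^2+\int_\Omega(\LL w-w\nabla\cdot\B)\varphi^2+\int_\Gamma(\eps\partial_\n w+w\B\cdot\n)\varphi^2,
\]
and \eqref{w2} follows.
\end{proof}

Taking $w=1$ shows that $\|\varphi(t)\|_1\le\|\varphi(s)\|_1$ for $t\le s$. Since mass is conserved, nonnegative data give nonnegative solutions.

We shall use the Nash and trace inequalities: with $\alpha=2/(d+2)$,
\begin{equation}\label{nash}
\|v\|_2\le C\|v\|_{H^1(\Omega)}^{1-\alpha}\|v\|_1^\alpha,\qquad
\|v\|_{L^2(\Gamma)}^2\le C\|v\|_{H^1(\Omega)}\|v\|_2.
\end{equation}

\begin{lemma}\label{smooth}
For $0\le t\le s-1$,
\[
\|\varphi(t)\|_2\le C\eps^{-d/2}\|\varphi(s)\|_1,\qquad
\int_0^{s-1}\|\varphi\|_{H^1(\Omega)}^2\le Cs\,\eps^{-d-2}\|\varphi(s)\|_1^2.
\]
\end{lemma}

\begin{proof}
Normalize $\|\varphi(s)\|_1=1$ and put $Y(t)=\|\varphi(s-t)\|_2^2$. By \eqref{energy} and \eqref{nash},
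\[
Y'\le-2c\eps Y^{1+2/d}+C\eps^{-1}Y.
\]
So $Y'\le-c\eps Y^{1+2/d}$ whenever $Y$ exceeds a fixed multiple of $\eps^{-d}$. Therefore $Y(t)\le C(\eps t)^{-d/2}+C\eps^{-d}$. This proves the first bound. The second follows by integrating \eqref{energy}.
\end{proof}

\subsection{Strong solutions and interior estimates}\label{strong}

If the final datum is in $H^1(\Omega)$, then $\partial_t\varphi$ and $\Delta\varphi$ belong to $L^2(\Omega_T)$. This follows from \cite[Theorem 4.2]{ADLO}, as checked in \cite[Section 3.3]{source}. Moreover $\partial_\n\varphi=-\eps^{-1}(\B\cdot\n)\varphi\in L^2(0,T;H^{1/2}(\Gamma))$. Elliptic regularity for the Neumann problem \cite[Chapter 2]{Gr} then gives $\varphi\in L^2(0,T;H^2(\Omega))$.

We also recall two classical facts; see \cite{AS} and \cite[Chapter VI]{Li}. Let $v$ be a weak solution of the backward equation
\begin{equation}\label{model}
\partial_tv+\Delta v+\nabla\cdot(bv)=0,\qquad b\text{ measurable},\quad|b|\le M.
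\end{equation}
\begin{enumerate}[label=(I\arabic*)]
\item \emph{Local boundedness.} If $v$ is defined on $Q_R=B(0,R)\times(0,R^2)$ with $R\le1$, then
$|v(0,0)|\le C(d,M)R^{-d-2}\|v\|_{L^1(Q_R)}$.
\item \emph{Harnack inequality.} If $v\ge0$ on $B(0,2R)\times(\delta,t_1)$ with $0<\delta\le t_1/2$, then
\[
\sup_{B(0,R)}v(\cdot,3t_1/4)\le C(d,M,R,t_1)\inf_{B(0,R)}v(\cdot,\delta).
\]
\end{enumerate}
Here $v$ is taken continuous up to the lower time level. The $L^1$ form of (I1) follows from the $L^2$ form by the usual iteration.

\section{Agmon inequality, dissipation and observability}\label{sec4}

\subsection{An Agmon inequality in $L^1$}

For $z\in\Ob$ and $t\le s$ define
\[
\Theta_z(x,t)=e^{-\Lambda(s-t)}\Psi\big(x,X(t;s,z)\big),\qquad G_z=\exp\big(\Theta_z/\eps-\Lambda(s-t)\big).
\]
By Lemma \ref{Psi}, $\partial_\n\Theta_z\ge0$, and the term $\ell\n$ in \eqref{char} contributes nonnegatively to $\partial_t\Theta_z$. The same lemma then gives $\partial_t\Theta_z+\B\cdot\nabla\Theta_z-|\nabla\Theta_z|^2\ge0$. Hence $G_z$ is a weight, and
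\begin{equation}\label{G}
\LL G_z=\Big(\frac{\partial_t\Theta_z+\B\cdot\nabla\Theta_z-|\nabla\Theta_z|^2}\eps-\Delta\Theta_z+\Lambda\Big)G_z\ge G_z.
\end{equation}

\begin{proposition}\label{agmon}
Let $s\le S$, let $\varphi(s)$ vanish outside a compact set $E\subset\Ob$, and put $E_t=X(t;s,E)$. With $c_S=e^{-2K-\Lambda S}$,
\begin{equation}\label{conc}
\int_\Omega e^{c_S\dist(x,E_t)^2/\eps}|\varphi(x,t)|\,dx\le e^{\Lambda(s-t)}\|\varphi(s)\|_1,\qquad0\le t\le s.
\end{equation}
If $s\ge1$, $r>0$ and $F_t=\{x\in\Ob:\dist(x,E_t)\ge r\}$, then, with constants depending on $r$ and $S$,
\begin{equation}\label{small}
\int_0^{s-1}\Big(\|\varphi(t)\|_{L^2(F_t\cap\Omega)}^2+\|\varphi(t)\|_{L^2(F_t\cap\Gamma)}^2\Big)dt\le Ce^{-c/\eps}\|\varphi(s)\|_1^2.
\end{equation}
\end{proposition}

\begin{proof}
Split $E$ into finitely many Borel sets $E^j$ of diameter at most $\delta$ and pick $z_j\in E^j$. Let $\varphi_j$ be the solution with datum $\one_{E^j}\varphi(s)$. By \eqref{w1} and \eqref{G},
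\[
\int_\Omega G_{z_j}|\varphi_j|(t)\le e^{\delta^2/\eps}\|\varphi_j(s)\|_1.
\]
Since $\Theta_{z_j}(x,t)\ge c_S\dist(x,E_t)^2$, summing over $j$ and letting $\delta\to0$ gives \eqref{conc}.

For \eqref{small}, normalize $\|\varphi(s)\|_1=1$ and let $\chi=\min\big(1,(2\dist(\cdot,E_t)/r-1)_+\big)$. Then $\chi=1$ on $F_t$, and $\|\chi\varphi(t)\|_1\le Ce^{-c/\eps}$ by \eqref{conc}. Applying \eqref{nash} to $\chi\varphi(t)$ bounds the integrand in \eqref{small} by $Ce^{-\alpha c/\eps}\|\varphi(t)\|_{H^1(\Omega)}^{2-\alpha}$. Lemma \ref{smooth} concludes the proof.
\end{proof}

\subsection{Dissipation results}

\begin{proposition}\label{diss}
Let $I=[t_1,t_2]$ have length at most $S$, and let $r,\tau>0$. Suppose that each characteristic $X(\cdot;t_2,z)$ spends a time at least $\tau$ in $\omega^r$ during $I$. There are $a,\eps_0,C>0$, depending only on $\Omega,\omega,L,S,r,\tau$, such that for $\eps\le\eps_0$ every solution satisfies
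\begin{align}
\|\varphi(t_1)\|_1&\le e^{-a/\eps}\|\varphi(t_2)\|_1+\tau^{-1}\|\varphi\|_{L^1(\omega\times I)},\label{d1}\\
\|\varphi(t_1)\|_2^2&\le C\Big(e^{-a/\eps}\|\varphi(t_2)\|_2^2+\|\varphi\|_{L^2(\omega\times I)}^2+\int_I\int_{\Gamma_-(t)}\varphi^2\Big).\label{d2}
\end{align}
\end{proposition}

\begin{proof}
Let $a=c_Sr^2/3$. Cover $\Ob$ by balls of radius $\sqrt a$ centred at $z_1,\dots,z_J\in\Ob$. With $s=t_2$ and $X_j=X(\cdot;t_2,z_j)$, consider the weights $w_0=1$ and
\[
w_j(x,t)=e^{-2a/\eps}G_{z_j}(x,t)+\frac1\tau\int_t^{t_2}\one_{\omega^r}(X_j(t'))\,dt',\qquad1\le j\le J.
\]
By \eqref{G}, $\LL w_j\ge e^{-2a/\eps}G_{z_j}-\tau^{-1}\one_{\omega^r}(X_j(t))$. If $X_j(t)\in\omega^r$ and $x\notin\omega$, then $\Theta_{z_j}(x,t)\ge3a$, and so
\[
e^{-2a/\eps}G_{z_j}(x,t)\ge e^{a/\eps-\Lambda S}\ge\tau^{-1}
\]
for $\eps\le\eps_0$. Therefore
\[
\LL w_j\ge-\tau^{-1}\one_\omega\quad(0\le j\le J),\qquad\min_jw_j(\cdot,t_1)\ge1,\qquad\min_jw_j(\cdot,t_2)\le e^{-a/\eps}.
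\]

We now take a smooth minimum. For $k\ge1$, the function $H(y)=\big(\sum_{j=0}^Jy_j^{-k}\big)^{-1/k}$ is concave on $(0,\infty)^{J+1}$. Its derivatives $\partial_jH=(H/y_j)^{k+1}$ are positive and have sum at most $1$. Thus $w=H(w_0,\dots,w_J)$ is a weight, and
\[
\LL w=\sum_j\partial_jH\,\LL w_j-\eps\sum_{i,j}\partial_{ij}H\,\nabla w_i\cdot\nabla w_j\ge-\tau^{-1}\one_\omega.
\]
Moreover $w\le1$, $w(\cdot,t_1)\ge(J+1)^{-1/k}$ and $w(\cdot,t_2)\le e^{-a/\eps}$. Insert $w$ in \eqref{w1} and let $k\to\infty$ to get \eqref{d1}. For \eqref{d2}, insert $w$ in \eqref{w2} on the intervals $[t,t_2]$, apply Gr\"onwall's lemma to $\int_\Omega w\varphi^2$, and let $k\to\infty$.
\end{proof}

\subsection{A Carleman estimate and an observability inequality}

Let $Q=\Omega\times(0,1)$ and $\Sigma=\Gamma\times(0,1)$. Consider a vector field $A$ and a function $V$ on $\overline Q$, and a function $\beta$ on $\overline\Sigma$. Assume that they are bounded by $M$ and $M$-Lipschitz, and that $A\cdot\n=0$ on $\Sigma$. No sign is imposed on $\beta$. Set
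\[
Pv=\eps(\partial_tv+A\cdot\nabla v)-\eps^2\Delta v+Vv,
\]
and, for parameters $s,\lambda\ge1$ and $\kappa\in\{2,-1\}$,
\[
\theta(t)=\frac s{t(1-t)},\qquad\phi_\kappa(x,t)=\theta(t)\big(e^{\kappa\lambda\eta(x)}-e^{3\lambda}\big).
\]
Note that $\phi_{-1}\le\phi_2\le-\theta$.

\begin{proposition}\label{carl}
There are $\lambda,s_0,C$, depending only on $\Omega,\omega,M$, with the following property. If $s\ge s_0$, $\eps\in(0,1]$, and $v\in H^1(0,1;L^2(\Omega))\cap L^2(0,1;H^2(\Omega))$ satisfies $\eps\partial_\n v=\beta v$ on $\Sigma$, then
\begin{multline}\label{carleman}
\int_Qe^{2\phi_2/\eps}\big(\theta^3v^2+\eps^2\theta|\nabla v|^2\big)\\
\le\frac C\eps\int_Qe^{2\phi_2/\eps}|Pv|^2+C\int_0^1\!\!\int_{\OO_1}e^{2\phi_2/\eps}\big(\theta^3v^2+\eps^2\theta|\nabla v|^2\big).
\end{multline}
\end{proposition}

We postpone the proof to Appendix C. The next consequence needs neither \eqref{RF} nor \eqref{IC}.

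\begin{corollary}\label{obs}
There is $C_1=C_1(\Omega,\omega,L)$ such that every solution of \eqref{adj} satisfies
\begin{equation}\label{obs1}
\|\varphi(t)\|_1+\|\varphi(t)\|_2\le e^{C_1/\eps}\|\varphi\|_{L^1(\omega\times(t,t+1))},\qquad0\le t\le T-1.
\end{equation}
Moreover, for every $T>0$, both costs are at most $\exp\big(\frac C\eps(1+\frac1T)\big)$, with $C=C(\Omega,\omega,L)$.
\end{corollary}

\begin{proof}
For \eqref{obs1} we may take $t=0$ and, by density, $\varphi(1)\in H^1(\Omega)$.

\textbf{Step 1. Removing the normal velocity.} On $\overline\Sigma\subset\mathbb R^{d+1}$ let $g=((\B\cdot\n)\n,0)$. This field is bounded and Lipschitz. Since $\Gamma$ is $\mathcal C^2$, $|g(p)\cdot(p'-p)|\le C|p'-p|^2$ for $p,p'\in\overline\Sigma$. These are the hypotheses of Whitney's extension theorem in the class $\mathcal C^{1,1}$ \cite[Chapter VI, Theorem 4]{St} for the value $0$ and the gradient $g$. We obtain $f\in W^{2,\infty}(\mathbb R^{d+1})$, of norm at most $C$, with $\nabla f=(\B\cdot\n)\n$ on $\Sigma$.

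Put $v(x,t)=(e^{f/(2\eps)}\varphi)(x,1-t)$. By Section \ref{strong}, $v$ has the regularity required in Proposition \ref{carl}. A direct computation gives $Pv=\eps qv$ and $\eps\partial_\n v=\beta v$, where
\begin{gather*}
A=\nabla f-\B,\qquad V=\tfrac12\partial_tf+\tfrac12\B\cdot\nabla f-\tfrac14|\nabla f|^2,\\
\beta=-\tfrac12\B\cdot\n,\qquad q=\nabla\cdot\B-\tfrac12\Delta f,
\end{gather*}
all evaluated at $(x,1-t)$. Here $A,V,\beta$ are Lipschitz, $A\cdot\n=0$, and $q$ is bounded. Fix $s$, independently of $\eps$, so large that the term containing $Pv$ in \eqref{carleman} is absorbed. We have $e^{2\phi_2/\eps}\theta^3\le C(t(1-t))^{d+3}$ on $Q$, and $e^{2\phi_2/\eps}\ge e^{-C/\eps}$ for $t\in[1/3,2/3]$. Together with \eqref{energy}, this gives
\begin{equation}\label{loc}
\|\varphi(0)\|_2^2\le e^{C/\eps}\int_{1/3}^{2/3}\|\varphi\|_2^2\le e^{C'/\eps}\int_0^1\!\!\int_{\OO_1}(1-t)^{d+3}\big(\varphi^2+|\nabla\varphi|^2\big).
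\end{equation}

\textbf{Step 2. Observation in $L^1$.} Apply \eqref{w2} with $w=(1-t)^{d+3}\chi(x)$, where $0\le\chi\in\mathcal C_c^\infty(\OO_2)$ and $\chi=1$ on $\OO_1$. It bounds the last integral in \eqref{loc} by
\[
C\eps^{-1}\int_0^1\!\!\int_{\OO_2}(1-t)^{d+2}\varphi^2.
\]
For $x\in\OO_2$ and $t<1$, the function $(\zeta,t')\mapsto\varphi(x+\eps\zeta,t+\eps t')$ solves \eqref{model} with $|b|\le L$. By (I1) with $R=c\sqrt{1-t}$,
\[
|\varphi(x,t)|\le C\eps^{-d-1}(1-t)^{-(d+2)/2}\|\varphi\|_{L^1(\omega\times(0,1))}.
\]
This proves \eqref{obs1}, and the bound on the costs for $T\ge1$. For $T<1$, apply \eqref{obs1} to $\varphi(x,Tt)$, which solves \eqref{adj} on $(0,1)$ with viscosity $\eps T$ and velocity $T\B(x,Tt)$.
\end{proof}

\section{Conclusions}\label{sec5}

For Lipschitz velocities in $\mathcal C^2$ domains, uniform null controllability under Neumann conditions requires no gradient structure. In the stable sense of Theorem \ref{m3}, the $L^\infty$ cost is governed by the reflected flushing condition alone. For interior control regions, the $L^2$ cost also requires the inflow condition.

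Three questions remain open. We do not characterize the boundedness of $\K_2$ when $\omega$ meets $\Gamma$ and $\B\cdot\n$ takes negative values; there we only prove that \eqref{RF} and \eqref{IC} are sufficient. We do not claim that the exponents $d/2$ and $1/(8k)$ are optimal. Finally, $T_*$ depends on the Carleman constant, and we do not identify the minimal time.

\section*{Appendix A}

\textbf{Proof of the upper bounds in Theorem \ref{m1}.} By \eqref{tau0}, Proposition \ref{diss} applies on every interval of length $T_0$, with $r=r_0/2$ and $\tau=\tau_0$. Let $a,\eps_0$ be the corresponding constants. For $\eps\in[\eps_0,1]$, assertions (1) and (2) follow from \eqref{obs1}, so assume $\eps\le\eps_0$. Choose an integer $N\ge C_1/a$ and set
\[
T'=NT_0+1,\qquad T_*=T'+T_0+1.
\]

\textbf{Step 1. Proof of (1).} Let $0\le t\le T-T'$. Apply \eqref{d1} on $N$ consecutive intervals, and then \eqref{obs1} at time $t+NT_0$:
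\begin{equation}\label{L1}
\begin{aligned}
\|\varphi(t)\|_1&\le\tau_0^{-1}\|\varphi\|_{L^1(\omega\times(t,t+NT_0))}+e^{-Na/\eps}\|\varphi(t+NT_0)\|_1\\
&\le(\tau_0^{-1}+1)\|\varphi\|_{L^1(\omega\times(t,t+T'))}.
\end{aligned}
\end{equation}
For $t=0$, this and \eqref{dual} bound $\K_\infty$. For $t=1$, Lemma \ref{smooth} and the Cauchy--Schwarz inequality give $\K_2\le C\eps^{-d/2}$.

\textbf{Step 2. Proof of (2).} If $\B\cdot\n\ge0$, then \eqref{IC} holds with $T_1=0$ and $r_1=1$. So it suffices to treat the general case. Let $s=T_0+T_1+1$, so that $s\le T-T'$. Apply Proposition \ref{agmon} with $E=\Ob$ and $r=r_1$. By \eqref{IC}, $\Gamma_-(t)\subset F_t$ for $t\le T_0$. Hence \eqref{small} and Lemma \ref{smooth} give
\[
e^{-a/\eps}\|\varphi(T_0)\|_2^2+\int_0^{T_0}\!\!\int_{\Gamma_-(t)}\varphi^2\le Ce^{-c/\eps}\|\varphi(s)\|_1^2.
\]
By \eqref{L1}, $\|\varphi(s)\|_1\le C\|\varphi\|_{L^2(\omega_T)}$. Now \eqref{d2} on $[0,T_0]$ yields $\|\varphi(0)\|_2\le C'\|\varphi\|_{L^2(\omega_T)}$.

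\textbf{Step 3. The upper bound in (3).} Let $S=T-T_*$, and let $r>0$ satisfy $\tau(\omega^r,S)>0$. Use \eqref{d1} on $[0,S]$, and then \eqref{L1} at $t=S$. This gives
\[
\limsup_{\eps\to0}\K_\infty\le1/\tau(\omega^r,S).
\]
It remains to let $r\to0$. The continuous functions $\chi_r=\min\big(1,(\dist(\cdot,\Ob\setminus\omega)/r-1)_+\big)$ satisfy $\chi_r\le\one_{\omega^r}$ and increase to $\one_\omega$. So the continuous functions $z\mapsto\int_0^S\chi_r(X(t;S,z))\,dt$ increase to the time spent in $\omega$. As $\Ob$ is compact, their minima converge to the infimum of the limit. Hence $\tau(\omega^r,S)\to\tau(\omega,S)$. \qed

\section*{Appendix B}

\textbf{Proof of Theorem \ref{m2} and of the lower bound in Theorem \ref{m1}(3).} Constants may now depend on $T$ and $X$. Extend $\B$ by $0$ on $(T,T+1]$, where the characteristics are then constant. Lemmas \ref{weights} and \ref{smooth}, estimate \eqref{lip} and Proposition \ref{agmon} remain valid, since their proofs use no regularity of $\B$ in time.

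Let $\varphi$ be the solution whose datum at time $T+1$ is the uniform probability density on $\overline B(x_0,\sqrt\eps)\cap\Ob$. Then $\varphi\ge0$ and $\|\varphi(t)\|_1=1$. By \eqref{lip}, the sets $E_t$ of Proposition \ref{agmon} lie in $B(X(t),C\sqrt\eps)$. Therefore
\begin{equation}\label{packet}
\int_\Omega e^{c|x-X(t)|^2/\eps}\varphi(x,t)\,dx\le C,\qquad0\le t\le T.
\end{equation}

\textbf{Step 1. Time spent in the control region.} By \eqref{packet} and dominated convergence,
\[
\limsup_{\eps\to0}\|\varphi\|_{L^1(\omega_T)}\le\big|\{t\in[0,T]:X(t)\in\overline\omega\}\big|.
\]
As $x_0$ is arbitrary, \eqref{dual} gives the lower bound in Theorem \ref{m1}(3). If $X$ avoids $\overline\omega$, then $\omega\subset F_t$ for some fixed $r>0$, all $t\le T$ and all small $\eps$. By \eqref{small}, $\|\varphi\|_{L^2(\omega_T)}\le Ce^{-c/\eps}$, while $\|\varphi(0)\|_1=1$. This proves Theorem \ref{m2}(1).

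From now on we assume the hypotheses of Theorem \ref{m2}(2), with $t_1\le1$.

\textbf{Step 2. Size of the observation.} Let $\gamma$ solve $\dot\gamma=\B(\gamma,t)$ inside $\Omega$. The function
\begin{equation}\label{frame}
v(\zeta,t)=\eps^{d/2}\varphi(\gamma(t)+\sqrt\eps\,\zeta,t)
\end{equation}
has mass at most $1$ and, where it is defined, solves \eqref{model} with
\[
b=\eps^{-1/2}\big(\B(\gamma+\sqrt\eps\,\zeta,t)-\B(\gamma,t)\big),\qquad|b|\le L|\zeta|.
\]
Fix $R_0\le1$ with $LR_0^2+R_0<\dist(\omega,\Gamma)$. Start $\gamma$ at any point of $\omega_T$ and apply (I1) with radius $R_0$. We get $\varphi\le C\eps^{-d/2}$ on $\omega_T$, and so
\begin{equation}\label{upper}
\|\varphi\|_{L^2(\omega_T)}^2\le C\eps^{-d/2}.
\end{equation}

\textbf{Step 3. Mass on the outer side of $X$.} By \eqref{packet} there is $R>3$ such that $B(X(t),R\sqrt\eps)$ always carries half of the mass. Let $\delta\in(0,t_1/2]$ be small, and assume that
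\begin{equation}\label{away}
\dist(X(t),\Gamma)>2R\sqrt\eps\qquad\text{for }t\in[\delta,t_1].
\end{equation}
The constants below are independent of $\delta$. Take $\gamma=X$ in \eqref{frame}. Then $\sup_{B(0,R)}v(\cdot,3t_1/4)\ge c$, and (I2) gives $v(\cdot,\delta)\ge c$ on $B(0,R)$. Consequently, with $\nu=\n(X(0))$,
\[
m_0:=\int_D\varphi(\delta)\ge c,\qquad D=\overline B\big(X(\delta)+2\sqrt\eps\,\nu,\sqrt\eps\big).
\]

\textbf{Step 4. The flow flattens $D$ against $\Gamma$.} Let $x\in D$, $Y=X(\cdot;\delta,x)$ and $g=\eta(Y)-\eta(X)$. By \eqref{lip}, $|Y-X|\le C\sqrt\eps$ on $[0,\delta]$. By \eqref{away}, $2R\sqrt\eps\le L\delta$. So the segment from $X(\delta)$ to $x$, which lies in $\Omega$, is within distance $C\delta$ of $X(0)$. Since $(x-X(\delta))\cdot\nu\ge\sqrt\eps$,
\[
g(\delta)\le\big(-|\nabla\eta(X(0))|+C\delta\big)\sqrt\eps\le0
\]
for small $\delta$. Let $t'$ be the smallest time in $[0,\delta]$ at which $Y\in\Gamma$, or $t'=\delta$ if there is none. In both cases $g(t')\le0$. On $(0,t')$ both curves are in $\Omega$, so
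\[
|g'|=\big|(\nabla\eta\cdot\B)(Y,t)-(\nabla\eta\cdot\B)(X,t)\big|\le C\sqrt\eps.
\]
Thus $\eta(Y(0))=g(0)\le C\delta\sqrt\eps$. The set $D_0=X(0;\delta,D)$ therefore lies within distance $C\delta\sqrt\eps$ of $\Gamma$ and within distance $C\sqrt\eps$ of $X(0)$.

\textbf{Step 5. Conclusion.} Let $\tilde\varphi$ be the solution with $\tilde\varphi(\delta)=\one_D\varphi(\delta)$. It has mass $m_0$, and $0\le\tilde\varphi\le\varphi$. Subtracting $m_0$ from both sides of \eqref{conc} gives
\[
\int_\Omega\dist(x,D_0)^2\tilde\varphi(x,0)\,dx\le C\eps(e^{\Lambda\delta}-1)m_0\le C\eps\delta\,m_0.
\]
By Chebyshev's inequality and Step 4, $\varphi(0)$ has mass at least $m_0/2$ in
\[
\{x\in\Omega:\ \dist(x,\Gamma)\le C\sqrt{\eps\delta},\ |x-X(0)|\le C\sqrt\eps\}.
\]
This set has measure at most $C\eps^{d/2}\delta^{1/2}$, so $\|\varphi(0)\|_2^2\ge c\,\eps^{-d/2}\delta^{-1/2}$. With \eqref{upper} we obtain $\K_2\ge c\,\delta^{-1/4}$.

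For each fixed $\delta$, \eqref{away} holds for small $\eps$, so $\K_2\to\infty$. If $\dist(X(t),\Gamma)\ge ct^k$, we may take $\delta=C\eps^{1/(2k)}$, which gives the stated rate. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{m3}.} Suppose that \eqref{RF} holds. Then it holds with $r_0/2$ for
\[
\omega'=\{x\in\Ob:\dist(x,\Ob\setminus\omega)>r_0/2\}.
\]
The constants of Theorem \ref{m1} are the same for all time translates of $\B$. This proves the sufficiency statements.

Conversely, let $\omega$ be $p$-admissible, with data $T$ and $\omega'$. By Theorem \ref{m2}(1), every characteristic meets $\overline{\omega'}$ in every time interval of length $T$. This gives \eqref{RF}.

Now let $p=2$ and $\omega\subset\Omega$. We claim that
\[
\inf\big\{\dist(X(t;t+2T,x),\Gamma):\ t\ge0,\ x\in\Ob\big\}>0.
\]
By uniqueness of characteristics, the claim implies \eqref{IC} with $T_1=2T$ and with $\Gamma$ in place of $\Gamma_-(t)$.

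Suppose that the distance tends to $0$ along $(t_j,x_j)$. By Ascoli's theorem and Lemma \ref{flow}, along a subsequence the fields $\B_j=\B(\cdot,t_j+\cdot)$ converge uniformly on $\Ob\times[0,2T]$ to a Lipschitz field $\B_*$, and the translated characteristics converge to a characteristic $X_*$ of $\B_*$. We have $X_*(0)\in\Gamma$, and $X_*(t'')\in\overline{\omega'}\subset\Omega$ for some $t''\in(0,T]$. Let $t'<t''$ be the largest time in $[0,t'']$ with $X_*(t')\in\Gamma$.

For fixed $\eps$ and a fixed datum at time $t'+T$, the adjoint solutions for $\B_j$ and $\B_*$ satisfy
\[
\frac d{dt}\|\varphi_j-\varphi_*\|_2^2\ge-\frac C\eps\Big(\|\varphi_j-\varphi_*\|_2^2+\|\B_j-\B_*\|_\infty^2\|\varphi_*\|_2^2\Big).
\]
So $\varphi_j\to\varphi_*$ in $\mathcal C([t',t'+T];L^2(\Omega))$. By \eqref{dual}, the cost $\K_2(\eps,T,\omega')$ of $\B_*(\cdot,t'+\cdot)$ is bounded uniformly in $\eps$. This contradicts Theorem \ref{m2}(2). \qed

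\section*{Appendix C}

\textbf{Proof of Proposition \ref{carl}.} The weights vanish to infinite order at $t=0,1$, and a cut-off in time preserves the boundary condition. So we may assume that $v=0$ near $t=0$ and $t=1$.

The constant in $O(\cdot)$ depends only on $\eta$. The constant in $O_\lambda(\cdot)$ may also depend on $\Omega,\lambda,M$. Neither depends on $s$ or $\eps$. We use repeatedly
\begin{equation}\label{theta}
1\le s\le\theta,\qquad|\theta'|\le\theta^2/s,\qquad|\theta''|\le2\theta^3/s^2.
\end{equation}

\textbf{Step 1. Conjugation.} Fix $\kappa\in\{2,-1\}$. Write $\phi=\phi_\kappa$, $\xi=\theta e^{\kappa\lambda\eta}$ and $\psi=e^{\phi/\eps}v$. Then
\begin{equation}\label{hess}
\nabla\phi=\kappa\lambda\xi\nabla\eta,\qquad\nabla^2\phi=\kappa^2\lambda^2\xi\,\nabla\eta\otimes\nabla\eta+O(\lambda\xi).
\end{equation}
Define
\[
Z=A+2\nabla\phi,\quad W_1=\partial_t\phi+A\cdot\nabla\phi-V,\quad W=|\nabla\phi|^2+W_1,\quad m=2\kappa^2\lambda^2\xi|\nabla\eta|^2.
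\]
These are Lipschitz on $\Ob\times I$ for every compact $I\subset(0,1)$. Set
\[
P_1\psi=-\eps^2\Delta\psi-W\psi,\qquad P_2\psi=\partial_t\psi+Z\cdot\nabla\psi+m\psi.
\]
We have $P_1\psi+\eps P_2\psi=e^{\phi/\eps}Pv+\eps(m-\Delta\phi)\psi$. Taking squared norms and dividing by $2\eps$ gives
\begin{equation}\label{product}
\int_QP_1\psi\,P_2\psi\le\frac1\eps\int_Qe^{2\phi/\eps}|Pv|^2+\int_QO_\lambda(\theta^2)\psi^2.
\end{equation}
On $\Sigma$ put $h=\lambda\theta|\nabla\eta|$ and $\gamma=\beta-\kappa h$. There
\begin{equation}\label{bdry}
Z=A-2\kappa h\n,\qquad W=\kappa^2h^2+W_1,\qquad\eps\partial_\n\psi=\gamma\psi.
\end{equation}
Since $\phi_2=\phi_{-1}$ on $\Sigma$, the trace of $\psi$ and its tangential gradient $\nabla_\Gamma\psi$ do not depend on $\kappa$.

\textbf{Step 2. Computation of the product.} First,
\begin{equation}\label{time}
-\eps^2\int_Q\Delta\psi\,\partial_t\psi=\frac\eps2\int_\Sigma\partial_t\gamma\,\psi^2.
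\end{equation}
To justify this, replace $\partial_t\psi$ by $(\psi(t+\delta)-\psi(t-\delta))/(2\delta)$ and use Green's formula. The interior term vanishes by translation in time. The boundary term equals
\[
\eps\int_\Sigma\frac{\gamma(t+\delta)-\gamma(t)}{2\delta}\,\psi(t)\psi(t+\delta),
\]
and letting $\delta\to0$ gives \eqref{time}.

The next three identities hold for smooth functions vanishing near $t=0,1$, hence for $\psi$ by density:
\begin{align*}
-\int_Q\Delta\psi\,Z\cdot\nabla\psi&=\int_Q\Big(DZ\,\nabla\psi\cdot\nabla\psi-\tfrac12(\nabla\cdot Z)|\nabla\psi|^2\Big)\\
&\quad+\int_\Sigma\Big(\tfrac12(Z\cdot\n)|\nabla\psi|^2-\partial_\n\psi\,Z\cdot\nabla\psi\Big),\\
-\int_Qm\psi\Delta\psi&=\int_Q\big(m|\nabla\psi|^2+\psi\nabla m\cdot\nabla\psi\big)-\int_\Sigma m\psi\,\partial_\n\psi,\\
-\int_QW\psi\,P_2\psi&=\int_Q\Big(\tfrac12(\partial_tW+Z\cdot\nabla W)-\mu W\Big)\psi^2-\frac12\int_\Sigma(Z\cdot\n)W\psi^2,
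\end{align*}
where $\mu=m-\frac12\nabla\cdot Z$. Because $A$ is tangent to the closed hypersurface $\Gamma$,
\[
-\int_\Sigma\gamma\psi\,A\cdot\nabla_\Gamma\psi=\frac12\int_\Sigma\operatorname{div}_\Gamma(\gamma A)\,\psi^2.
\]
Tangential terms are absent if $d=1$. Using \eqref{bdry}, we find $\int_QP_1\psi\,P_2\psi=\int_Q\mathcal I_\kappa+\int_\Sigma\mathcal J_\kappa$, where
\begin{align*}
\mathcal I_\kappa&=\eps^2\big(DZ\,\nabla\psi\cdot\nabla\psi+\mu|\nabla\psi|^2+\psi\nabla m\cdot\nabla\psi\big)+\Big(\tfrac12(\partial_tW+Z\cdot\nabla W)-\mu W\Big)\psi^2,\\
\mathcal J_\kappa&=-\kappa h\eps^2|\nabla_\Gamma\psi|^2+\Big(\kappa h(\gamma^2+W)+\tfrac\eps2\big(\partial_t\gamma+\operatorname{div}_\Gamma(\gamma A)\big)-\eps m\gamma\Big)\psi^2.
\end{align*}

\textbf{Step 3. Interior terms.} By \eqref{hess}, for $\zeta\in\mathbb R^d$,
\[
DZ\,\zeta\cdot\zeta+\mu|\zeta|^2\ge\Big(\big(\kappa^2\lambda^2|\nabla\eta|^2+O(\lambda)\big)\xi+O_\lambda(1)\Big)|\zeta|^2.
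\]
By \eqref{theta},
\[
|W_1|+|\nabla W_1|=O_\lambda(\theta^2/s),\qquad|\partial_tW|+|\nabla W|+|W|=O_\lambda(\theta^3/s).
\]
Hence the coefficient of $\psi^2$ in $\mathcal I_\kappa$ is
\begin{multline*}
2\nabla^2\phi\,\nabla\phi\cdot\nabla\phi-(m-\Delta\phi)|\nabla\phi|^2+O_\lambda(\theta^3/s)\\
=\big(\kappa^4\lambda^4|\nabla\eta|^4+O(\lambda^3)\big)\xi^3+O_\lambda(\theta^3/s).
\end{multline*}
Put $\mathcal E_\kappa=\eps^2\theta|\nabla\psi|^2+\theta^3\psi^2$. Since $\nabla m=O_\lambda(\theta)$ and $\eps\le1$, we also have $\eps^2\psi\nabla m\cdot\nabla\psi=O_\lambda(\mathcal E_\kappa/s)$.

Outside $\OO_1$, $|\nabla\eta|$ is bounded below. Fix $\lambda$ so that the coefficients of $\xi$ and $\xi^3$ above are at least $1$ there, for both values of $\kappa$. From now on constants may depend on $\lambda$, and $\xi$ is comparable to $\theta$. For large $s$,
\[
\mathcal I_\kappa\ge2c\,\mathcal E_\kappa-C\one_{\OO_1}\mathcal E_\kappa.
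\]
Enlarging $s$ to absorb the last term of \eqref{product}, we get
\begin{equation}\label{each}
c\int_Q\mathcal E_\kappa+\int_\Sigma\mathcal J_\kappa\le\frac1\eps\int_Qe^{2\phi_\kappa/\eps}|Pv|^2+C\int_0^1\!\!\int_{\OO_1}\mathcal E_\kappa.
\end{equation}

\textbf{Step 4. Boundary terms.} By \eqref{theta} and \eqref{bdry},
\[
\gamma^2+W=2\kappa^2h^2+O_\lambda(\theta^2/s),\qquad|\partial_t\gamma|+|\operatorname{div}_\Gamma(\gamma A)|+|m\gamma|=O_\lambda(\theta^2).
\]
Therefore
\[
\mathcal J_\kappa=-\kappa h\eps^2|\nabla_\Gamma\psi|^2+\big(2\kappa^3h^3+O_\lambda(\theta^3/s)\big)\psi^2.
\]
The gradient term is linear in $\kappa$, while the leading coefficient of $\psi^2$ is cubic. As $h\ge c\theta$ on $\Sigma$, for large $s$ we have
\[
\mathcal J_2+2\mathcal J_{-1}=\big(12h^3+O_\lambda(\theta^3/s)\big)\psi^2\ge0.
\]

\textbf{Step 5. Conclusion.} Add \eqref{each} for $\kappa=2$ to twice \eqref{each} for $\kappa=-1$, and drop the boundary terms. Since $\eps\nabla\psi=e^{\phi/\eps}(\eps\nabla v+v\nabla\phi)$ and $|\nabla\phi|\le C\theta$, the quantity $\mathcal E_\kappa$ is comparable to $e^{2\phi_\kappa/\eps}(\eps^2\theta|\nabla v|^2+\theta^3v^2)$. As $\phi_{-1}\le\phi_2$, estimate \eqref{carleman} follows. \qed

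\begin{thebibliography}{99}

\bibitem{AO} Anderson, R. F., \& Orey, S.: Small random perturbation of dynamical systems with reflecting boundary. Nagoya Math. J., 60, 189--216 (1976).

\bibitem{ADLO} Arendt, W., Dier, D., Laasri, H., \& Ouhabaz, E. M.: Maximal regularity for evolution equations governed by non-autonomous forms. Adv. Differential Equations, 19, 1043--1066 (2014).

\bibitem{AS} Aronson, D. G., \& Serrin, J.: Local behavior of solutions of quasilinear parabolic equations. Arch. Rational Mech. Anal., 25, 81--122 (1967).

\bibitem{BP} B\'arcena-Petisco, J. A.: Cost of null controllability for parabolic equations with vanishing diffusivity and a transport term. ESAIM Control Optim. Calc. Var., 27, 106 (2021).

\bibitem{CG} Coron, J.-M., \& Guerrero, S.: Singular optimal control: a linear 1-D parabolic--hyperbolic example. Asymptot. Anal., 44, 237--257 (2005).

\bibitem{EBBM} Et-Tahri, F., B\'arcena-Petisco, J. A., Boutaayamou, I., \& Maniar, L.: Asymptotic behavior of null controllability cost for parabolic equations with vanishing diffusivity under Robin and Neumann boundary conditions. ESAIM Control Optim. Calc. Var., 30, 74 (2024).

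\bibitem{source} Et-Tahri, F., B\'arcena-Petisco, J. A., Boutaayamou, I., \& Maniar, L.: On uniform null controllability of transport-diffusion equations with vanishing viscosity limit. arXiv:2412.16660 (2024).

\bibitem{FGGP} Fern\'andez-Cara, E., Gonz\'alez-Burgos, M., Guerrero, S., \& Puel, J.-P.: Null controllability of the heat equation with boundary Fourier conditions: the linear case. ESAIM Control Optim. Calc. Var., 12, 442--465 (2006).

\bibitem{FI} Fursikov, A. V., \& Imanuvilov, O. Yu.: Controllability of Evolution Equations. Lecture Notes Series 34, Seoul National University (1996).

\bibitem{Gr} Grisvard, P.: Elliptic Problems in Nonsmooth Domains. Pitman, Boston (1985).

\bibitem{GL} Guerrero, S., \& Lebeau, G.: Singular optimal control for a transport-diffusion equation. Comm. Partial Differential Equations, 32, 1813--1836 (2007).

\bibitem{KL} Koike, K., \& Laheurte, V.: Uniform null-controllability times for the Coron--Guerrero problems are $2$ and $2+2\sqrt2$. arXiv:2609.35355 (2026).

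\bibitem{LL} Laurent, C., \& L\'eautaud, M.: On uniform observability of gradient flows in the vanishing viscosity limit. J. \'Ec. polytech. Math., 8, 439--506 (2021).

\bibitem{Li} Lieberman, G. M.: Second Order Parabolic Differential Equations. World Scientific (1996).

\bibitem{LS} Lions, P.-L., \& Sznitman, A.-S.: Stochastic differential equations with reflecting boundary conditions. Comm. Pure Appl. Math., 37, 511--537 (1984).

\bibitem{St} Stein, E. M.: Singular Integrals and Differentiability Properties of Functions. Princeton University Press (1970).

\end{thebibliography}
\end{document}
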